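# A Short Proof of the Generalization Bounds for Robust Optimization under Distribution Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Mao, Xu and Zhan bound the excess loss of Distributionally Robust Optimization (DRO) and Robust Satisficing (RS) under every shifted target distribution. Their argument imports Wasserstein duality and a Rademacher complexity estimate of Lee and Raginsky. We give a short proof of both bounds that imports neither. The observation behind it is that the penalized losses are monotone in the penalty. They can therefore be approximated from below, and only lower tails of nonnegative variables have to be controlled. McDiarmid's inequality, applied once, is the only result quoted beyond elementary analysis and probability. The proof gives smaller constants and does not need a bounded instance space.

**1. Research Problem** A learner observes $n$ independent samples from a source distribution $P^*$, with empirical distribution $\hat P_n$. It selects $f\in\mathcal F$ and is then evaluated under a target distribution $\tilde P$. Write $\ell_f=\ell(f,\cdot)$ for the loss and $Pg=\mathbb E_P[g]$. Let $d_W$ be the type-1 Wasserstein distance and $B(Q,r)=\{P:d_W(P,Q)\le r\}$.

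Given a radius $r\ge0$, the DRO estimator $\hat f_{DRO}$ is any solution of
$$
\min_{f\in\mathcal F}V_r(\hat P_n,\ell_f),\qquad\text{where } V_r(Q,a):=\sup_{P\in B(Q,r)}Pa. \tag{1}
$$
Given a margin $\epsilon\ge0$, put $\tau_\epsilon=\inf_f\hat P_n\ell_f+\epsilon$. The RS pair $(\hat f_{RS},k_{\tau_\epsilon})$ of Long et al. [2023] is any solution of
$$
\min_{f\in\mathcal F,\ k\ge0}k\qquad\text{s.t.}\quad P\ell_f-\tau_\epsilon\le k\,d_W(P,\hat P_n)\quad\forall P. \tag{2}
$$

Theorems 1 and 2 of Li et al. [2025] bound the target excess loss of these estimators, simultaneously for all $\tilde P$, with a statistical error of order $n^{-1/2}$. The closest earlier work is Lee and Raginsky [2018]. Their Theorem 2, followed by one Lipschitz estimate, is the shortest existing route to the DRO bound that we know.

Both arguments discretize a dual multiplier in the supremum norm, which requires bounds on the multiplier and on the diameter of the instance space. They then pass through a Rademacher process. Birrell and Shen [2026] extend this type of covering to other transport costs. The expanded paper of Li et al. [2026] also builds on Lee and Raginsky. It retains the bounded diameter and suggests that this assumption could be relaxed.

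We discretize the multiplier using monotonicity alone. This leads to one elementary deviation inequality, from which each theorem follows in a few lines.

**2. Key Methodology and Assumptions** Let $(\mathcal Z,d)$ be a separable metric space, such as a subset of a finite-dimensional normed space. All distributions are Borel with a finite first moment, which is automatic when $\mathcal Z$ is bounded. The distance $d_W(P,Q)$ is the infimum of $\mathbb E\,d(z,y)$ over couplings of $P$ and $Q$. Set
$$
J^*=\inf_fP^*\ell_f,\qquad \tilde J=\inf_f\tilde P\ell_f,\qquad \mathcal R_{\tilde P}(f)=\tilde P\ell_f-\tilde J,\qquad \Lambda_r(Q,f)=V_r(Q,\ell_f)-Q\ell_f .
$$
As in Li et al. [2025], $f^*$ denotes a minimizer of $P^*\ell_f$.

**Assumption 1** (Regularity)**.** *Every member of $\mathcal A=\{\ell_f:f\in\mathcal F\}$ takes values in $[0,M]$ and is $L$-Lipschitz.*

These are parts (b) and (c) of their assumption. We do not use part (a), that $\operatorname{diam}(\mathcal Z)<\infty$. Integrating the Lipschitz inequality against a coupling gives
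$$
Pa\le Qa+L\,d_W(P,Q),\qquad a\in\mathcal A. \tag{3}
$$

Like the earlier proofs, ours uses the envelopes
$$
a_k(z)=\sup_{y\in\mathcal Z}\{a(y)-k\,d(z,y)\},\qquad \Phi=\{a_k:a\in\mathcal A,\ k\ge0\}.
$$
Directly from the definition, $a_k$ is $k$-Lipschitz, $a_k=a$ for $k\ge L$, and
$$
\|a_k-b_k\|_\infty\le\|a-b\|_\infty,\qquad a\le a_l\le a_k\le\sup a\quad\text{for }k\le l. \tag{4}
$$

The method rests on the ordering in (4). Rounding $k$ upward leaves a nonnegative remainder. We only have to exclude that the sample *underestimates* such remainders, and the lower tail of a nonnegative variable is controlled by its second moment. A grid of equal steps in $P^*a_k$ makes these second moments small, whatever the geometry of $\mathcal Z$.

**3. Generalization Error Bounds** Let $\mathcal N(u)$ be the covering number of $\mathcal A$ at radius $u$ in the supremum norm. The centers need not lie in $\mathcal A$. Define
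$$
\mathcal C(\mathcal A)=\int_0^\infty\sqrt{\log\mathcal N(u)}\,du,\qquad \omega=\sup_{a\in\mathcal A}\,(\sup a-\inf a),
$$
and, for $\delta\in(0,1)$,
$$
\Delta_n(\delta)=\frac{34\,(\mathcal C(\mathcal A)+\omega)}{\sqrt n}+2\omega\sqrt{\frac{\log(1/\delta)}{2n}} .
$$
Since $\omega\le\min\{M,\ L\operatorname{diam}(\mathcal Z)\}$,
$$
\Delta_n(\delta)\le\frac{48}{\sqrt n}\,\mathcal C(\mathcal A)+\frac{48L\operatorname{diam}(\mathcal Z)}{\sqrt n}+3M\sqrt{\frac{\log(2/\delta)}{2n}} . \tag{5}
$$
The right side is the statistical error stated by Li et al. [2025].

All of the probability in our argument is contained in the next statement.

**Proposition 1** (One-sided deviation)**.** *Let Assumption 1 hold and fix $h^*\in\Phi$. With probability at least $1-\delta$,*
$$
P^*(h-h^*)\le\hat P_n(h-h^*)+\Delta_n(\delta),\qquad\forall h\in\Phi .
$$

Two identities connect $\Phi$ with problems (1) and (2). They are known in greater generality [Blanchet and Murthy, 2019, Gao and Kleywegt, 2023]. We prove the case we need, using the concavity idea of Zhang et al. [2025].

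**Lemma 1.** *Under Assumption 1, for every distribution $Q$, every $a\in\mathcal A$ and all $k,r\ge0$,*
$$
\sup_P\{Pa-k\,d_W(P,Q)\}=Qa_k, \tag{6}
$$
$$
V_r(Q,a)=\min_{l\ge0}\{lr+Qa_l\}. \tag{7}
$$

**Theorem 1** (DRO)**.** *Let Assumption 1 hold and fix $r\ge0$. With probability at least $1-\delta$,*
$$
\mathcal R_{\tilde P}(\hat f_{DRO})\le[J^*-\tilde J]+L\inf_{P\in B(P^*,r)}d_W(\tilde P,P)+\Lambda_r(P^*,f^*)+\Delta_n(\delta),\qquad\forall\tilde P .
$$

**Theorem 2** (RS)**.** *Let Assumption 1 hold and fix $\epsilon\ge0$. With probability at least $1-\delta$,*
$$
\mathcal R_{\tilde P}(\hat f_{RS})\le[J^*-\tilde J]+k_{\tau_\epsilon}\,d_W(P^*,\tilde P)+\epsilon+\Delta_n(\delta),\qquad\forall\tilde P .
$$

In each theorem a single event serves all targets, so $\tilde P$ may depend on the sample. By (5), these results contain Theorems 1 and 2 of Li et al. [2025] with their stated constants. The DRO proof printed there ends, at its equation (22), with larger constants than those stated.

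**4. Comparison with Earlier Proofs** The table lists what each proof of the DRO bound requires.

| Step | Li et al. [2025] | Lee and Raginsky [2018] | This paper |
|---|---|---|---|
| Dual formula | quoted | quoted | proved by a supporting line |
| Grid for the multiplier | size depends on its range and on $\operatorname{diam}(\mathcal Z)$ | same | size depends on neither |
| Symmetrization | two classes | one class | none |
| Entropy bound | a quoted lemma and Dudley's theorem | Dudley's theorem | one telescoping sum, proved in full |
| Confidence level | two tail bounds and a union bound | same | one tail bound |

The envelopes, and the comparison of the estimator with a fixed competitor, come from those two papers. Chaining [Dudley, 1967] also remains, as one would expect: with $r=0$ and no shift, Theorem 1 is an entropy-integral bound for empirical risk minimization.

Our contribution is the proof of Proposition 1, which combines two classical devices. One is the approximation of a monotone family by equal steps of its mean, familiar from the Glivenko–Cantelli theorem [van der Vaart, 1998, Chapter 19]. The other is the lower-tail estimate for nonnegative variables [Maurer, 2003]. Because every link of our chain is nonnegative, we also avoid the truncation used in two-sided bracketing arguments [Ossiander, 1987]. We are not aware of an earlier use of this combination for Wasserstein robust learning.

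**5. Application to Type-$p$ Wasserstein Balls** Monotonicity in the multiplier does not depend on the transport cost, so the same proof covers other balls. This extension is not needed for Theorems 1 and 2. Let $V_r^{(p)}$ be defined as in (1), using the type-$p$ distance $W_p$ on distributions with a finite $p$-th moment.

**Proposition 2.** *Let $1\le p<\infty$ and $r>0$, and fix $f_0\in\mathcal F$. Suppose that $P^*$ has a finite $p$-th moment and that the losses are continuous with values in $[0,M]$. With probability at least $1-\delta$, every minimizer $\hat f$ of $V_r^{(p)}(\hat P_n,\ell_f)$ satisfies*
$$
V_r^{(p)}(P^*,\ell_{\hat f})\le V_r^{(p)}(P^*,\ell_{f_0})+\Delta_n(\delta).
$$

The corresponding bound of Lee and Raginsky [2018] contains $L\operatorname{diam}(\mathcal Z)^p/(r^{p-1}\sqrt n)$, which diverges as $r\to0$ when $p>1$. Birrell and Shen [2026] obtain radius-free bounds for Lipschitz losses and costs whose finite values are bounded. Proposition 2 needs neither condition.

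## A Proofs of Main Results

### A.1 Proof of Proposition 1

*Proof.* Write $\nu=P^*-\hat P_n$, and let $\|\cdot\|_2$ be the $L^2(P^*)$ norm. We may assume $\mathcal C(\mathcal A)<\infty$. We may also assume $\omega>0$, since otherwise every member of $\Phi$ is constant. Put
$$
S=\sup_{h\in\Phi}\nu(h-h^*).
$$
Every member of $\Phi$ is $L$-Lipschitz, so $S$ is a continuous function of the sample.

**Maxima of nonnegative functions.** Let $g\ge0$ with $\|g\|_2\le\sigma$, and let $\lambda>0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$
\mathbb E\,e^{\lambda\nu(g)}\le e^{\lambda P^*g}\Big(1-\frac{\lambda P^*g}{n}+\frac{\lambda^2\sigma^2}{2n^2}\Big)^n\le e^{\lambda^2\sigma^2/(2n)} .
$$
For $m$ such functions, Jensen's inequality gives $\exp(\lambda\,\mathbb E\max_i\nu(g_i))\le m\,e^{\lambda^2\sigma^2/(2n)}$. Optimizing over $\lambda$ yields
$$
\mathbb E\max_{i\le m}\nu(g_i)\le\sigma\sqrt{\frac{2\log m}{n}} . \tag{8}
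$$

**Approximation from below.** Fix $u>0$, and let $s=\lceil\omega^2/u^2\rceil$ and $m(u)=s\,\mathcal N(u/2)$. We construct a nonrandom map $\pi_u:\Phi\to\Phi$, taking at most $m(u)$ values, such that
$$
h-\pi_uh+u\ge0,\qquad\|h-\pi_uh+u\|_2\le3u,\qquad\forall h\in\Phi. \tag{9}
$$

Choose one member of $\mathcal A$ from each ball of a minimal $u/2$-cover. These form a $u$-net of $\mathcal A$. Let $b$ belong to this net. As a finite supremum of affine functions, $k\mapsto b_k(z)$ is convex and lower semicontinuous on $[0,L]$, hence continuous there. By bounded convergence and (4), $k\mapsto P^*b_k$ is continuous and nonincreasing, with total decrease at most $\omega$. Choose $0=l_0\le\dots\le l_s=L$, depending on $b$, so that it decreases by at most $\omega/s$ on each $[l_{i-1},l_i]$.

Given $h\in\Phi$, write $h=a_k$ with $k\le L$. Choose $b$ in the net with $\|a-b\|_\infty\le u$, then $i\in\{1,\dots,s\}$ with $k\in[l_{i-1},l_i]$, and set $\pi_uh=b_{l_i}$. We have
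$$
h-\pi_uh+u=(a_k-b_k+u)+(b_k-b_{l_i}).
$$
By (4), the first term takes values in $[0,2u]$ and the second in $[0,\omega]$. The second has mean at most $\omega/s$, so its second moment is at most $\omega^2/s\le u^2$. This proves (9).

**Summing over scales.** Choose $u_0$ so large that $m(u_0)=1$, and let $u_j=2^{-j}u_0$. Fix an integer $K\ge1$. For $h\in\Phi$, put $h_K=\pi_{u_K}h$, and then $h_{j-1}=\pi_{u_{j-1}}h_j$ for $j=K,\dots,1$. Since $\nu$ vanishes on constants,
$$
\nu(h-h^*)=\nu(h_0-h^*)+\sum_{j=1}^K\nu(h_j-h_{j-1}+u_{j-1})+\nu(h-h_K+u_K).
$$
The first term does not depend on $h$ and has mean zero. The last is at most $3u_K$, by (9) and because $\nu(g)\le P^*g\le\|g\|_2$ for $g\ge0$.

The function in the $j$-th summand is determined by $h_j$, so there are at most $m(u_j)$ possibilities for it. By (9), it is nonnegative with norm at most $6u_j=12(u_j-u_{j+1})$. Take the supremum over $h$, apply (8) at each level, and let $K\to\infty$. Since $m$ is nonincreasing,
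$$
\mathbb ES\le12\sqrt{\frac2n}\,\sum_{j\ge1}(u_j-u_{j+1})\sqrt{\log m(u_j)}\le12\sqrt{\frac2n}\int_0^\infty\sqrt{\log m(u)}\,du .
$$
The factor $\lceil\omega^2/u^2\rceil$ equals $1$ for $u\ge\omega$ and is at most $2\omega^2/u^2$ otherwise. Subadditivity of the square root and the Cauchy–Schwarz inequality therefore bound the integral by
$$
2\mathcal C(\mathcal A)+\omega\int_0^1\sqrt{\log(2/v^2)}\,dv\le2\mathcal C(\mathcal A)+\omega\sqrt{2+\log2}\le2(\mathcal C(\mathcal A)+\omega).
$$
As $24\sqrt2<34$, we obtain $\mathbb ES\le34(\mathcal C(\mathcal A)+\omega)/\sqrt n$.

**Concentration.** We use the inequality of McDiarmid [1989] in the following form. If changing any one of $n$ independent arguments changes a measurable function $S$ by at most $c/n$, then $S\le\mathbb ES+c\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

By (4), each $h-h^*$ takes values in an interval of length $2\omega$. Thus $c=2\omega$ is admissible, and $S\le\Delta_n(\delta)$ with probability at least $1-\delta$. ∎

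### A.2 Proof of Lemma 1

*Proof.* Integrating $a(y)-k\,d(z,y)\le a_k(z)$ against couplings of $Q$ and $P$ gives "$\le$" in (6).

For the converse, let $y_1,y_2,\dots$ be dense in $\mathcal Z$. Move $z\sim Q$ to the first maximizer of $a(y)-k\,d(z,y)$ among $y_1,\dots,y_m$, and let $P_m$ be the resulting law. Then
$$
P_ma-k\,d_W(P_m,Q)\ge\int\max_{i\le m}\{a(y_i)-k\,d(z,y_i)\}\,Q(dz).
$$
The integrands are integrable and increase to $a_k(z)$, so monotone convergence proves (6).

Equation (6) gives $V_r(Q,a)\le lr+Qa_l$ for all $l\ge0$. It remains to find an $l$ with equality. The function $v(t)=V_t(Q,a)$ is finite and nondecreasing on $[0,\infty)$. It is concave, because mixing two couplings mixes both their costs and their expected losses. Hence there is $l\ge0$ with
$$
v(t)\le v(r)+l\,(t-r),\qquad\forall t\ge0 .
$$
For $r>0$ take the slope of a supporting line, and for $r=0$ take $l=L$ by (3). Setting $t=d_W(P,Q)$ gives $Pa-l\,d_W(P,Q)\le v(r)-lr$ for every $P$. By (6), $lr+Qa_l\le v(r)$, which proves (7). ∎

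### A.3 Proof of Theorem 1

*Proof.* Let $a=\ell_{\hat f_{DRO}}$ and $b=\ell_{f^*}$. Let $k$ attain the minimum in (7) for $(\hat P_n,a)$, and let $l$ attain it for $(P^*,b)$. By optimality in (1) and by (7),
$$
kr+\hat P_na_k=V_r(\hat P_n,a)\le V_r(\hat P_n,b)\le lr+\hat P_nb_l .
$$
The function $b_l$ is nonrandom. On the event of Proposition 1 with $h^*=b_l$, it follows that
$$
V_r(P^*,a)\le kr+P^*a_k\le lr+P^*b_l+\Delta_n(\delta)=V_r(P^*,b)+\Delta_n(\delta). \tag{10}
$$
Here $V_r(P^*,b)=J^*+\Lambda_r(P^*,f^*)$. For every $\tilde P$ and every $P\in B(P^*,r)$, inequality (3) gives
$$
\tilde Pa\le V_r(P^*,a)+L\,d_W(\tilde P,P).
$$
Insert (10), take the infimum over $P$, and subtract $\tilde J$. ∎

### A.4 Proof of Theorem 2

*Proof.* Let $a=\ell_{\hat f_{RS}}$, $k=k_{\tau_\epsilon}$ and $b=\ell_{f^*}$. By (6), the constraint in (2) gives
$$
\hat P_na_k\le\tau_\epsilon\le\hat P_nb+\epsilon .
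$$
On the event of Proposition 1 with $h^*=b_L=b$, we obtain $P^*a_k\le J^*+\epsilon+\Delta_n(\delta)$. By (6) with $Q=P^*$, every $\tilde P$ then satisfies
$$
\tilde Pa\le P^*a_k+k\,d_W(P^*,\tilde P)\le J^*+k\,d_W(P^*,\tilde P)+\epsilon+\Delta_n(\delta).
$$
Subtract $\tilde J$. ∎

## B Supplementary Theoretical Results

### B.1 RS without a Source Minimizer

Theorem 2 remains true when $J^*$ is not attained. For $\eta>0$, apply Proposition 1 to some $h^*\in\mathcal A$ with $P^*h^*\le J^*+\eta$. This shows that the event
$$
\sup_{h\in\Phi}(P^*-\hat P_n)h+\inf_f\hat P_n\ell_f\le J^*+\Delta_n(\delta)+\eta
$$
has probability at least $1-\delta$. These events decrease as $\eta\downarrow0$, so the same holds for $\eta=0$. On that event, $\hat P_na_k\le\tau_\epsilon$ again implies $P^*a_k\le J^*+\epsilon+\Delta_n(\delta)$, and the proof ends as in A.4.

### B.2 Proof of Proposition 2

*Proof.* Replace $d$, $d_W$ and $r$ by $d^p$, $W_p^p$ and $r^p$. Define $\Phi$ with $k\in[0,\infty]$, where $a_\infty=a$. The envelopes are lower semicontinuous, hence Borel, and (4) still holds. Section A.2 used the Lipschitz condition only at $r=0$, so (6) and (7) hold for finite multipliers and $r>0$.

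Section A.1 used the Lipschitz condition in two places.

First, the grid was chosen in $[0,L]$. We now choose it in $[0,\infty]$, with $l_s=\infty$. This requires continuity of $k\mapsto b_k(z)$ at infinity. That holds because $b$ is continuous and only points with $d(z,y)^p\le\omega/k$ matter in the supremum defining $b_k(z)$.

Second, $S$ must be measurable. For each sample, $(a,k)\mapsto\nu(a_k)$ is continuous on $\mathcal A\times[0,\infty]$, by (4) and bounded convergence. This space is separable when $\mathcal C(\mathcal A)<\infty$, so $S$ is a supremum over a fixed countable set.

Proposition 1 therefore holds in this setting. The derivation of (10), with $b=\ell_{f_0}$, gives the claim. ∎
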